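# Best N Term Approximation Spaces for Tensor Product Wavelet Bases in $L_p$ and $W^s_p$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the spaces $A^\alpha_q(W^s_p([0,1]^d))$ of best $N$ term approximation by tensor product wavelet bases with the Littlewood–Paley property, for $1<p<\infty$, integers $s\ge0$, and all $\alpha>0$, $0<q\le\infty$. We introduce an explicit nonlinear renormalization $\gamma$ of the wavelet coefficients and prove
$$\|f\|_{A^\alpha_q(W^s_p)}\sim\|\gamma\|_{\ell_{\tau,q}},\qquad 1/\tau=\alpha+1/p .$$
For compactly supported wavelets of order $m$ and $\alpha<m-s$, we also describe these spaces without reference to the basis. Nitsche's theorems concern the case $p=2$, $s\le1$, $q=\tau$. For $d\geq2$, we show that $p=2$, $q=\tau$ is the only case in which $A^\alpha_q(L_p)$ is a tensor product with a cross quasi-norm.

*AMS classification:* 41A25, 41A63, 42C40.
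*Key words and phrases:* Best $N$ term approximation, Sparse grids, Dominating mixed smoothness, Lorentz spaces.

## 1. Introduction

This paper is concerned with the functions on $\Omega=[0,1]^d$ that can be approximated at a given rate by $N$ elements of a tensor product ("sparse grid") wavelet basis. The error is measured in $L_p$ or in a Sobolev space $W^s_p$, $1<p<\infty$. These classes are the benchmark for adaptive sparse grid methods, since no method using the basis converges faster than best $N$ term approximation.

For isotropic wavelets, the approximation spaces are described by Lorentz norms of the $L_p$-normalized coefficients [8], [7]. For tensor product wavelets, Nitsche [19] proved
$$A^\alpha_q(L_2(\Omega))=B^\alpha_q(L_q([0,1]))\otimes_q\cdots\otimes_qB^\alpha_q(L_q([0,1])),\qquad 1/q=\alpha+1/2,$$
and a corresponding formula in $H^1$. Sickel and Ullrich [21] identified such tensor products with Besov spaces of dominating mixed smoothness. Harbrecht and von Rickenbach [17] treated the Hilbert spaces $H^s$ with real $s$.

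For $p\neq2$ and $d\ge2$, the size of the individual terms no longer determines the error. Keeping the terms of largest $L_p$-norm can lose a factor $(\log N)^{(d-1)|1/2-1/p|}$, see Temlyakov [22] and Wojtaszczyk [24]. Accordingly, the optimal embeddings of Garrigós, Hernández, and de Natividade [13] enclose the approximation space between two different weighted Lorentz spaces. Hansen and Sickel [15], [16] and Byrenheid, Hübner, and Weimar [3] determined worst case rates on Besov and Triebel–Lizorkin balls. Georgiadis, Kyriazis, and Petrushev [14] proved sharp Jackson and Bernstein estimates in product Besov spaces; for $p\ne2$ such estimates cannot match (Remark 3). To our knowledge, none of the published results identifies the approximation spaces for $p\ne2$, $d\ge2$.

Our aim is to identify them. In $L_p$, the rule is as follows. Given an $L_2$-normalized coefficient $a_\lambda$, delete all coefficients of larger modulus and form the square function of the remainder. Let $M_\lambda$ be its median on the dyadic rectangle belonging to $\lambda$, and put
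$$\gamma_\lambda=|a_\lambda|^{2/p}M_\lambda^{1-2/p}.$$
We prove that best $N$ term approximation of $f$ in $L_p$ is equivalent to best $N$ term approximation of $\gamma$ in $\ell_p$, up to constant factors in the error and in $N$. After rescaling the coefficients, the same holds in $W^s_p$ for integers $s\geq1$. This characterizes $A^\alpha_q$ for all $\alpha$ and $q$. It requires only a Littlewood–Paley norm equivalence for the univariate basis.

For compactly supported wavelets of order $m$ and $\alpha<m-s$, the coefficients may be replaced by local mixed oscillations of $f$. The approximation spaces are then also interpolation spaces between $W^s_p$ and a Triebel–Lizorkin space of mixed smoothness. These results are collected in Theorem 4. Theorem 5 shows that a tensor product formula for $A^\alpha_q(L_p)$, $d\ge2$, exists only for the parameters considered in [19].

Several tools are borrowed. Computing a $K$ functional pointwise goes back to Lions and Peetre, see [1, Chap. 5]. Counting coefficients with weights is the idea of restricted approximation [5]. The passage to large subsets of the rectangles, and the treatment of matrices by maximal functions, follow Frazier and Jawerth [12]. Square functions raised to the power $p-2$ also occur in the norming functionals used in [10]. Jackson estimates for Triebel–Lizorkin classes appear in [15], [16], and we claim no priority for Lemma 5 taken by itself.

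## 2. Notions from Approximation Theory

Let $X$ be a Banach space with a fixed basis, and let $\Sigma_N$ be the set of linear combinations of at most $N$ basis elements, with $\Sigma_0=\{0\}$. For $\alpha>0$ and $0<q\le\infty$ put
$$\sigma_N(f)_X=\inf_{S\in\Sigma_N}\|f-S\|_X,\qquad \|f\|_{A^\alpha_q(X)}=\big\|\big(N^{\alpha-1/q}\sigma_{N-1}(f)_X\big)_{N\ge1}\big\|_{\ell_q}.$$
Replacing $\sigma_{N-1}$ by $\sigma_{C(N-1)}$, for a fixed positive integer $C$, gives an equivalent quasi-norm. We need two known results.

**Theorem 1** ([9, Chap. 7], [7]). *Let the quasi-Banach space $Y\subset X$ satisfy the Jackson and Bernstein inequalities of order $\beta$,*
$$\sigma_N(f)_X\lesssim(N+1)^{-\beta}\|f\|_Y\quad(f\in Y),\qquad \|S\|_Y\lesssim N^\beta\|S\|_X\quad(S\in\Sigma_N).$$
*Then $A^\alpha_q(X)=(X,Y)_{\alpha/\beta,q}$ for $0<\alpha<\beta$ and $0<q\le\infty$. If $Y_0$ satisfies these inequalities of order $\beta_0\in(0,\alpha)$, then also $A^\alpha_q(X)=(Y_0,Y)_{\theta,q}$, where $\alpha=(1-\theta)\beta_0+\theta\beta$.*

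The last assertion combines the inclusions $A^\beta_\kappa(X)\subset Y\subset A^\beta_\infty(X)$, valid for small $\kappa$, with the stability of approximation spaces under real interpolation.

**Theorem 2** ([20]). *For $1\le u<\infty$ we have $A^\alpha_q(\ell_u)=\ell_{v,q}$, where $1/v=\alpha+1/u$.*

Here $\|b\|_{\ell_{v,q}}=\|(n^{1/v-1/q}b_n^*)\|_{\ell_q}$, and $b^*$ is the decreasing rearrangement of $|b|$.

Let $\mathcal M$ be the maximal operator over axis-parallel rectangles, and let $\mathcal M_\eta g=(\mathcal M|g|^\eta)^{1/\eta}$. The Fefferman–Stein inequality [11], applied in each variable, gives
$$\Big\|\Big(\sum_\nu(\mathcal M_\eta g_\nu)^u\Big)^{1/u}\Big\|_{L_v}\lesssim\Big\|\Big(\sum_\nu|g_\nu|^u\Big)^{1/u}\Big\|_{L_v},\qquad 0<\eta<u,v<\infty.\tag{1}$$

Throughout, $1<p<\infty$, and $\tau$ and $r$ are tied to $\alpha$ by
$$1/\tau=\alpha+1/p,\qquad 1/r=\alpha+1/2.$$
Constants may depend on $d$, on the exponents, and on the basis.

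Let $(R_\lambda)_{\lambda\in\Gamma}$ be a countable family of dyadic rectangles in $[0,1)^d$, repetitions being allowed. Put $\rho_\lambda=|R_\lambda|^{-1}\chi_{R_\lambda}$. For $\alpha\ge0$, the sequence space $\mathbf f^\alpha$ is given by
$$\|a\|_{\mathbf f^\alpha}=\Big\|\Big(\sum_\lambda|a_\lambda|^r\rho_\lambda\Big)^{1/r}\Big\|_{L_\tau(\Omega)}.$$
This is the usual coefficient norm of the Triebel–Lizorkin space with mixed smoothness $\alpha$, integrability $\tau$, and fine index $r$, see [23]. For $\alpha=0$ it is the $L_p$-norm of the square function. We write $\mathbf a^\alpha_q=A^\alpha_q(\mathbf f^0)$ and
$$\sigma_N(a)=\sigma_N(a)_{\mathbf f^0}=\inf_{\#\Lambda\le N}\|a\chi_{\Gamma\setminus\Lambda}\|_{\mathbf f^0}.$$

## 3. Tensor Product Wavelet Bases

As in [19], we specify the univariate basis by its properties. Fix an integer $s\ge0$. Let $\{\psi_\lambda\}_{\lambda\in\nabla}\subset W^s_p(0,1)$, and let each $\lambda$ be assigned a dyadic interval $I_\lambda\subset[0,1)$. We assume that every dyadic interval occurs at most $C_0$ times, and that every sufficiently short one occurs at least once.

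**Definition 1.** The system is *admissible* if, for $k\in\{0,s\}$, its span is dense in $W^k_p(0,1)$ and all finite sums satisfy
$$\Big\|\sum c_\lambda\psi_\lambda\Big\|_{W^k_p}\sim\Big\|\Big(\sum|c_\lambda|^2|I_\lambda|^{-2k-1}\chi_{I_\lambda}\Big)^{1/2}\Big\|_{L_p}.\tag{2}$$

An admissible system is an unconditional basis of $L_p(0,1)$. We denote the dual system by $\{\tilde\psi_\lambda\}$. The next conditions are needed only for the basis-free description.

**Definition 2.** An admissible system is *of order* $m$, where $m>s$ is an integer, if:

(a) $\psi_\lambda$ and $\tilde\psi_\lambda$ vanish outside the concentric dilate $C_0I_\lambda$, and $|\tilde\psi_\lambda|\le C_0|I_\lambda|^{-1/2}$;

(b) all but finitely many $\tilde\psi_\lambda$ are orthogonal to the polynomials of degree $<m$;

(c) $\|\psi_\lambda^{(k)}\|_{L_\infty}\le C_0|I_\lambda|^{-k-1/2}$ for $k\in\{0,s\}$;

(d) outside a set $Z_\lambda$ of at most $C_0$ points, $\psi_\lambda$ is of class $C^m$ and $|\psi_\lambda^{(m)}|\le C_0|I_\lambda|^{-m-1/2}$.

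**Examples.** The Haar system is admissible for $s=0$ and has order $1$. For larger $m$, the standard examples are the orthonormal wavelets of [4] of class $C^m$, and the spline wavelets of [6] of degree $m-1$ with Hölder continuous duals. For these, (2) is the familiar Littlewood–Paley property, obtained by the Calderón–Zygmund argument of [18, Chap. 6].

For $\lambda=(\lambda_1,\dots,\lambda_d)\in\nabla^d$ put
$$\psi_\lambda=\psi_{\lambda_1}\otimes\cdots\otimes\psi_{\lambda_d},\qquad R_\lambda=I_{\lambda_1}\times\cdots\times I_{\lambda_d}.$$
Let $\ell(R)$ be the length of the shortest side of $R$. With $f=\sum c_\lambda\psi_\lambda$ we associate the sequence
$$a(f)=\big(\ell(R_\lambda)^{-s}c_\lambda\big)_{\lambda\in\nabla^d}.$$

**Lemma 1.** *For an admissible system, $\{\psi_\lambda\}_{\lambda\in\nabla^d}$ is a basis of $L_p(\Omega)$, and $f\mapsto a(f)$ is an isomorphism of $W^s_p(\Omega)$ onto $\mathbf f^0$. In particular, $\sigma_N(f)_{W^s_p}\sim\sigma_N(a(f))$.*

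**Proof.** By Khintchine's inequality, the $p$th power of the right side of (2) is equivalent to
$$\mathbb E\Big\|\sum\varepsilon_\lambda c_\lambda|I_\lambda|^{-k-1/2}\chi_{I_\lambda}\Big\|^p_{L_p},$$
with independent signs $\varepsilon_\lambda$. Apply this successively in all variables, with $k=s$ in the variable $x_i$ and $k=0$ in the others. Fubini's theorem and Khintchine's inequality for products of independent signs give, for finite sums,
$$\|f\|_{L_p}+\|\partial_i^sf\|_{L_p}\sim\big\|\big(|I_{\lambda_i}|^{-s}c_\lambda\big)\big\|_{\mathbf f^0}.$$
Now sum over $i$. On a cube, the pure derivatives define an equivalent norm of $W^s_p$ for $1<p<\infty$, see [2]. Finite sums are dense in $W^s_p(\Omega)$, because they approximate every polynomial, and finite sequences are dense in $\mathbf f^0$. The same argument with $k=0$ in all variables applies to $L_p(\Omega)$. ∎

## 4. A Renormalization of Coefficient Sequences

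In this section the family $(R_\lambda)_{\lambda\in\Gamma}$ is arbitrary, and no constant depends on it.

**Definition 3.** For $a\in\mathbf f^0$ and $y>0$ let
$$T(x,y)=\Big(\sum_{|a_\mu|\le y}|a_\mu|^2\rho_\mu(x)\Big)^{1/2}.$$
If $a_\lambda\neq0$, put $T_\lambda(x)=T(x,|a_\lambda|)$. Let $M_\lambda$ be the smallest median of $T_\lambda$ on $R_\lambda$, so that $T_\lambda\le M_\lambda$ and $T_\lambda\ge M_\lambda$ each hold on at least half of $R_\lambda$. The *renormalized sequence* $\gamma=\gamma(a)$ is
$$\gamma_\lambda=|a_\lambda|^{2/p}M_\lambda^{1-2/p},$$
with $\gamma_\lambda=0$ if $a_\lambda=0$.

Note that $0<M_\lambda<\infty$ whenever $a_\lambda\ne0$.

**Theorem 3.** *There is an integer $C=C(p,d)$ such that, for all $a\in\mathbf f^0$ and $N\ge0$,*
$$\sigma_{CN}(a)\le C\Big(\sum_{n>N}(\gamma_n^*)^p\Big)^{1/p},\qquad\Big(\sum_{n>CN}(\gamma_n^*)^p\Big)^{1/p}\le C\sigma_N(a).\tag{3}$$
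*Keeping $CN$ entries of $a$ with the largest $\gamma_\lambda$ leaves an error of at most $C\sigma_N(a)$. For all $\alpha>0$ and $0<q\le\infty$,*
$$\|a\|_{\mathbf a^\alpha_q}\sim\|\gamma(a)\|_{\ell_{\tau,q}}.\tag{4}$$
*For $q=\tau$ and an arbitrary sequence $a$,*
$$\|a\|^\tau_{\mathbf a^\alpha_\tau}\sim\sum_{k\in\mathbf Z}2^{k\tau}\int_\Omega\Big(\sum_{2^{k-1}<|a_\lambda|\le2^k}\rho_\lambda(x)\Big)^{\tau/r}dx.\tag{5}$$

**Remark 1.** For $p=2$ we have $\gamma=|a|$. If the rectangles are disjoint, then $\gamma_\lambda=|a_\lambda||R_\lambda|^{1/p-1/2}$ is the $L_p$-normalized coefficient. If $a_\lambda=1$ on the $N\sim2^nn^{d-1}$ dyadic rectangles of volume $2^{-n}$, and $a_\lambda=0$ otherwise, then $\gamma_\lambda=N^{1/2-1/p}$ on the support. This differs from the $L_p$-normalized coefficient by $n^{(d-1)(1/2-1/p)}$, the factor found in [22], [24].

We first work at a fixed point $x$ at which the square function of $a$ is finite. Let
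$$J=\{\lambda:a_\lambda\ne0,\ x\in R_\lambda\}.$$
For $\lambda\in J$ and $t>0$ put
$$w_\lambda=|a_\lambda|^2\rho_\lambda(x),\qquad g_\lambda=|a_\lambda|^2T_\lambda(x)^{p-2},\qquad\delta(x,t)=\sum_{\lambda\in J}\rho_\lambda(x)\min(g_\lambda,t).$$
Thus $\rho_\lambda g_\lambda=w_\lambda T_\lambda^{p-2}$. Since $\rho_\lambda(x)\ge1$ on $J$, every nonempty subset of $J$ contains an index with largest $|a_\lambda|$. Sums in pointwise statements run over $J$.

**Lemma 2.** *For $Y\ge0$, $y>0$, and $v>0$,*
$$\sum_{T_\lambda\le Y}w_\lambda\le Y^2,\qquad\sum_{T_\lambda\le Y}w_\lambda T_\lambda^{v-2}\lesssim Y^v,\tag{6}$$
$$\sum_{|a_\lambda|\le y}w_\lambda T_\lambda^{v-2}\sim T(x,y)^v.\tag{7}$$
*Moreover, for every $\Lambda\subset\Gamma$,*
$$\delta(x,t)\lesssim\Big(\sum_{\lambda\notin\Lambda}w_\lambda\Big)^{p/2}+t\sum_{\lambda\in\Lambda}\rho_\lambda(x).\tag{8}$$

**Proof.** Among the indices with $T_\lambda\le Y$, choose $\mu$ with largest $|a_\mu|$. The first sum in (6) is at most $T_\mu^2\le Y^2$. The second estimate follows by applying the first to the ranges $2^{-k-1}Y<T_\lambda\le2^{-k}Y$, $k\ge0$.

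Taking $Y=T(x,y)$ gives the upper bound in (7). By (6), the indices with $T_\lambda^2\le Y^2/2$ contribute at most half of $\sum_{|a_\lambda|\le y}w_\lambda=Y^2$. The other indices in this sum have $T_\lambda\sim Y$, which gives the lower bound.

For (8), put $e^2=\sum_{\lambda\notin\Lambda}w_\lambda$ and $n=\sum_{\lambda\in\Lambda}\rho_\lambda(x)$. We may assume $n<\infty$. The indices in $\Lambda$ contribute at most $tn$ to $\delta$. Those with $T_\lambda^2\le2e^2$ contribute $\lesssim e^p$, by (6) with $v=p$. If an index $\lambda\in J$ remains, then $e>0$ and
$$2e^2<T_\lambda^2\le e^2+|a_\lambda|^2n .$$
Hence $\rho_\lambda(x)\le nw_\lambda/e^2$. The remaining indices lie outside $\Lambda$, so together they contribute at most $tn$. ∎

Next we compare the three quantities
$$K(t)=\min_{N\ge0}\big(\sigma_N(a)^p+tN\big),\qquad D(t)=\sum_\lambda\min(\gamma_\lambda^p,t),\qquad\Delta(t)=\int_\Omega\delta(x,t)\,dx.$$

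**Lemma 3.** *For $a\in\mathbf f^0$ and $t>0$ we have $K(t)\sim D(t)\sim\Delta(t)$. The set $\Theta=\{\lambda:0<\gamma_\lambda^p\le t\}$ satisfies $\|a\chi_\Theta\|^p_{\mathbf f^0}\lesssim K(t)$.*

**Proof.** The number $\gamma_\lambda^p$ is a median of $g_\lambda$ on $R_\lambda$, so $D\le2\Delta$. Since $\int\rho_\lambda=1$, integrating (8) and minimizing over $\Lambda$ gives $\Delta\lesssim K$.

For the converse, let $E_\lambda=\{x\in R_\lambda:g_\lambda(x)\le\gamma_\lambda^p\}$. Then $|E_\lambda|\ge|R_\lambda|/2$, so $\chi_{R_\lambda}\le2\mathcal M\chi_{E_\lambda}$. By (1),
$$\|a\chi_\Theta\|_{\mathbf f^0}\lesssim\|U\|_{L_p},\qquad\text{where }\ U^2=\sum_{\lambda\in\Theta}w_\lambda\chi_{E_\lambda}.$$
We also put
$$V=\sum_{\lambda\in\Theta}w_\lambda T_\lambda^{p-2}\chi_{E_\lambda}\le\sum_{\lambda\in\Theta}\gamma_\lambda^p\rho_\lambda ,$$
so that $\int V\le D$.

*The case $p\ge2$.* By (6), the indices with $T_\lambda^2>U^2/2$ contribute at least half of the sum defining $U^2$. Therefore $V\ge(U^2/2)^{p/2}$, and $\int U^p\lesssim D$.

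*The case $p<2$.* Let $T_*(x)$ be the largest value of $T_\lambda(x)$ among the $\lambda\in J$ with $g_\lambda(x)\le t$. Put $T_*(x)=0$ if there is no such $\lambda$. For $\lambda\in\Theta$ and $x\in E_\lambda$ we have $g_\lambda(x)\le t$. Hence
$$U^2\le V\,T_*^{2-p}.$$

*Claim.* $T_*(x)^p\le4\delta(x,t)$.

Let $T_*=T_\mu$ with $g_\mu\le t$. Consider the indices with $|a_\lambda|\le|a_\mu|$ and $T_\lambda^2>T_*^2/2$. By (6), their $w_\lambda$ add up to at least $T_*^2/2$. Each of them satisfies $g_\lambda\le2^{1-p/2}g_\mu\le2t$, and so
$$\rho_\lambda\min(g_\lambda,t)\ge\tfrac12w_\lambda T_\lambda^{p-2}\ge\tfrac12w_\lambda T_*^{p-2}.$$
Summation proves the claim. Hölder's inequality now yields
$$\int U^p\le\Big(\int V\Big)^{p/2}\Big(\int T_*^p\Big)^{1-p/2}\lesssim D^{p/2}K^{1-p/2}.$$

In both cases $\|a\chi_\Theta\|^p_{\mathbf f^0}\lesssim D^\kappa K^{1-\kappa}\lesssim K$, where $\kappa=\min(1,p/2)$. At most $D/t$ indices have $\gamma_\lambda^p>t$. Keeping exactly these, we obtain
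$$K\le\|a\chi_\Theta\|^p_{\mathbf f^0}+D\lesssim D^\kappa K^{1-\kappa}.$$
Since $K\le\|a\|_{\mathbf f^0}^p<\infty$, it follows that $K\lesssim D$. ∎

**Proof of Theorem 3.** We have $D(t)=\min_N\big(\sum_{n>N}(\gamma_n^*)^p+tN\big)$. Let $(u_N)$ and $(v_N)$ be the sequences $\sigma_N(a)^p$ and $\sum_{n>N}(\gamma^*_n)^p$, in either order. By Lemma 3 there is an integer $c$ with
$$\min_n(u_n+tn)\le c\min_n(v_n+tn),\qquad t>0.$$
Letting $t\to\infty$ gives $u_0\le cv_0$. If $N\ge1$ and $t>v_N/N$, the left side is at most $2ctN$. It is therefore attained at some $n\le2cN$, and $u_{2cN}\le2ctN$. Letting $t\downarrow v_N/N$ proves (3). Together with Theorem 2, this gives (4).

If $N\ge1$ and $t>\sigma_N(a)^p/N$, then $K(t)\le2tN$. By Lemma 3, there are $\lesssim N$ indices with $\gamma_\lambda^p>t$, and keeping them leaves an error $\lesssim(tN)^{1/p}$. Letting $t\downarrow\sigma_N(a)^p/N$ proves the assertion about the largest $\gamma_\lambda$.

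For (5), first let $a\in\mathbf f^0$. Since $0<\tau<p$, the integral $\int_0^\infty t^{\tau/p-2}\min(z,t)\,dt$ is a constant multiple of $z^{\tau/p}$. Thus $D\sim\Delta$ implies
$$\sum_\lambda\gamma_\lambda^\tau\sim\int_\Omega\sum_\lambda\rho_\lambda g_\lambda^{\tau/p}\,dx.$$
The relations $1-\tau/p=\alpha\tau$ and $1/r=\alpha+1/2$ give
$$\rho_\lambda g_\lambda^{\tau/p}=|a_\lambda|^{-2\alpha\tau}\,w_\lambda T_\lambda^{2\tau/r-2}.$$
Write $|a_\lambda|^{-2\alpha\tau}=2\alpha\tau\int_{|a_\lambda|}^\infty y^{-2\alpha\tau-1}dy$, and let $n_k(x)$ be the inner sum in (5). By (7) with $v=2\tau/r$,
$$\sum_\lambda\rho_\lambda g_\lambda^{\tau/p}\sim\int_0^\infty y^{-2\alpha\tau}T(x,y)^{2\tau/r}\frac{dy}y\sim\sum_k2^{-2k\alpha\tau}\Big(\sum_{l\le k}4^ln_l\Big)^{\tau/r}.$$
By the discrete Hardy inequality, the last expression is equivalent to
$$\sum_k2^{-2k\alpha\tau}(4^kn_k)^{\tau/r}=\sum_k2^{k\tau}n_k^{\tau/r}.$$
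This proves (5) on $\mathbf f^0$. If $a$ is any sequence for which the right side of (5) is finite, then its finite truncations are bounded in $\mathbf f^0$. Monotone convergence gives $a\in\mathbf f^0$. ∎

The same tools give a matching pair of inequalities for every $\alpha>0$.

**Lemma 4** (The Bernstein Inequality). *If $a$ has at most $N$ nonzero entries, then $\|a\|_{\mathbf f^\alpha}\le N^\alpha\|a\|_{\mathbf f^0}$.*

**Proof.** Let $n(x)=\sum_{a_\lambda\ne0}\rho_\lambda(x)$, so that $\int n\le N$. Hölder's inequality for sums gives
$$\Big(\sum|a_\lambda|^r\rho_\lambda\Big)^{1/r}\le n^\alpha\Big(\sum|a_\lambda|^2\rho_\lambda\Big)^{1/2}.$$
Now apply Hölder's inequality in $x$, with $1/\tau=\alpha+1/p$. ∎

**Lemma 5** (The Jackson Inequality). *We have $\mathbf f^\alpha\subset\mathbf f^0$, and $\sigma_N(a)\lesssim(N+1)^{-\alpha}\|a\|_{\mathbf f^\alpha}$ for $N\ge0$.*

**Proof.** First let $0\ne a\in\mathbf f^\alpha\cap\mathbf f^0$. Fix $x$ with $H=(\sum|a_\lambda|^r\rho_\lambda(x))^{1/r}\in(0,\infty)$. Put
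$$n_0=(H^p/t)^{\tau/p},\qquad y=Hn_0^{-1/r},\qquad\Lambda=\{\lambda:|a_\lambda|>y\}.$$
Then
$$\sum_{\lambda\in\Lambda}\rho_\lambda(x)\le n_0,\qquad\sum_{\lambda\notin\Lambda}w_\lambda\le y^{2-r}H^r=H^2n_0^{-2\alpha}=(tn_0)^{2/p}.$$
By (8), $\delta(x,t)\lesssim tn_0=t^{\alpha\tau}H^\tau$. Lemma 3 gives $K(t)\le c\,t^{\alpha\tau}\|a\|_{\mathbf f^\alpha}^\tau$.

Choose $t=\big(2c\|a\|^\tau_{\mathbf f^\alpha}/(N+1)\big)^{p/\tau}$. Then $K(t)\le t(N+1)/2$, so the minimum defining $K(t)$ is attained at an integer $\le N$. Hence
$$\sigma_N(a)^p\le t(N+1)\sim(N+1)^{-\alpha p}\|a\|^p_{\mathbf f^\alpha}.$$
The case $N=0$, applied to finite truncations, shows that $\mathbf f^\alpha\subset\mathbf f^0$. ∎

## 5. Approximation in $L_p$ and $W^s_p$

We now replace the coefficients by quantities that do not involve the basis. For a dyadic interval $I\subset[0,1)$ let $I^*=3I\cap[0,1]$. Let $P_I$ be the $L_2(I^*)$-orthogonal projection onto the polynomials of degree $<m$, extended to $L_1(I^*)$. Put
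$$Q_Ig=\chi_{I^*}(g-P_Ig)\quad\text{if }|I|<1,\qquad Q_{[0,1)}g=g.$$
These operators are uniformly bounded on $L_1$. For $|I|<1$, the norm $\|Q_Ig\|_{L_1}$ is equivalent to the error of best approximation of $g$ in $L_1(I^*)$ by polynomials of degree $<m$.

**Definition 4.** For $f\in L_p(\Omega)$ and a dyadic rectangle $R=I_1\times\cdots\times I_d$, the *mixed oscillation* of $f$ is
$$\omega_R(f)=\ell(R)^{-s}|R|^{-1/2}\big\|(Q_{I_1}\otimes\cdots\otimes Q_{I_d})f\big\|_{L_1(\Omega)}.$$
We regard $\omega(f)$ as a sequence indexed by all dyadic rectangles in $[0,1)^d$. For $0<\alpha<m-s$, the space $\hat F^\alpha$ consists of all $f\in L_p(\Omega)$ with
$$\|f\|_{\hat F^\alpha}=\|\omega(f)\|_{\mathbf f^\alpha}<\infty.$$

Thus $\hat F^\alpha$ is a Triebel–Lizorkin space, defined by oscillations, with mixed smoothness $\alpha$ and additional isotropic smoothness $s$.

**Lemma 6.** *Let the system be of order $m$, let $0<\alpha<m-s$, and let $0<q\le\infty$. For all $f\in L_p(\Omega)$,*
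$$\|\omega(f)\|_{\mathbf f^\alpha}\sim\|a(f)\|_{\mathbf f^\alpha},\qquad\|\omega(f)\|_{\mathbf a^\alpha_q}\sim\|a(f)\|_{\mathbf a^\alpha_q}.$$

**Proof.** We construct nonnegative matrices $B'$ and $B$ with
$$|a(f)|\lesssim B'\omega(f),\qquad\omega(f)\le B|a(f)|,$$
both bounded on $\mathbf f^\alpha$ for every $\alpha\in(0,m-s)$. This suffices. Indeed, Lemmas 4 and 5 and Theorem 1 give $\mathbf a^\alpha_q=(\mathbf f^{\beta_0},\mathbf f^{\beta})_{\theta,q}$ for $0<\beta_0<\alpha<\beta<m-s$. So the matrices are bounded on $\mathbf a^\alpha_q$ too, and all these spaces are lattices.

*The matrix $B'$.* Choose $k_0$ such that $2^{k_0}\ge C_0$ and such that $\tilde\psi_\lambda$ has the vanishing moments of Definition 2(b) whenever $|I_\lambda|<2^{-k_0}$. Let $I'_\lambda\supset I_\lambda$ be the dyadic interval of length $\min(1,2^{k_0}|I_\lambda|)$. Then
$$\langle g,\tilde\psi_\lambda\rangle=\langle Q_{I'_\lambda}g,\tilde\psi_\lambda\rangle.$$
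Apply this in each variable and put $R'_\lambda=\prod_iI'_{\lambda_i}$. Definition 2(a) gives $|a_\lambda(f)|\lesssim\omega_{R'_\lambda}(f)$. The map $(B'z)_\lambda=z_{R'_\lambda}$ is bounded on $\mathbf f^\alpha$, because $\rho_\lambda\lesssim|R'_\lambda|^{-1}\chi_{R'_\lambda}$ and each rectangle equals $R'_\lambda$ for boundedly many $\lambda$.

*The matrix $B$.* The expansion of $f$ converges in $L_p$, and
$$\ell(R_\lambda)/\ell(R)\le\prod_i\max(1,|I_{\lambda_i}|/|I_i|).$$
We may therefore take $B=G\otimes\cdots\otimes G$, with the univariate matrix
$$G(I,\lambda)=\max(1,|I_\lambda|/|I|)^s\,|I|^{-1/2}\|Q_I\psi_\lambda\|_{L_1}.$$
This entry vanishes unless $I^*$ meets $C_0I_\lambda$. Let $|I|=2^{-k}|I_\lambda|$. Using $\|\psi_\lambda\|_{L_1}\lesssim|I_\lambda|^{1/2}$ and Taylor's formula of orders $m$ and $s$, we get
$$G(I,\lambda)\lesssim\begin{cases}2^{k/2},&k\le0,\\ 2^{-k(m-s+1/2)},&k>0,\ I^*\cap Z_\lambda=\emptyset,\\ 2^{-k/2},&k>0,\ I^*\cap Z_\lambda\ne\emptyset.\end{cases}\tag{9}$$

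The matrix $B$ is a product of $d$ matrices, each acting on one index. By Fubini's theorem, it suffices to prove that $G$, acting on the second index of a nonnegative array $z=(z_{\nu,\lambda})$, is bounded with respect to
$$[z]=\Big\|\Big(\sum_{\nu,\lambda}h_{\nu,\lambda}^r\chi_{I_\lambda}\Big)^{1/r}\Big\|_{L_\tau(0,1)},\qquad h_{\nu,\lambda}=z_{\nu,\lambda}|I_\lambda|^{-1/r}.$$
Here $\nu$ stands for the other indices, whose weights are absorbed in $z$.

Put $h_{\nu,j}=\sum_{|I_\lambda|=2^{-j}}h_{\nu,\lambda}\chi_{I_\lambda}$. Then $[z]\sim\|(\sum_{\nu,j}h_{\nu,j}^r)^{1/r}\|_{L_\tau}$. Split $G$ into pieces according to the value of $k$ and the three cases in (9). For one such piece, let $h'_{\nu,j+k}$ be the functions formed in the same way from the image of $z$. Since $p>1$, we can fix $\eta$ and $\zeta$ with
$$\max(1,1/\tau,1/r)<1/\eta<1+\alpha,\qquad\alpha<1/\zeta<\min(1/\tau,1/r).$$

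In the first case, the indices contributing to $I$ have $I_\lambda\subset cI$. For $x\in I$,
$$\sum_\lambda h_{\nu,\lambda}\le\Big(\sum_\lambda h_{\nu,\lambda}^\eta\Big)^{1/\eta}\lesssim2^{-k/\eta}\mathcal M_\eta h_{\nu,j}(x).$$
As $|I|^{-1/r}=2^{k/r}|I_\lambda|^{-1/r}$, it follows that
$$h'_{\nu,j+k}\lesssim2^{k(1+\alpha-1/\eta)}\mathcal M_\eta h_{\nu,j}.$$
In the second case, boundedly many indices contribute to each $I$, all with $I\subset cI_\lambda$. Hence
$$h'_{\nu,j+k}\lesssim2^{-k(m-s-\alpha)}\mathcal M_\eta h_{\nu,j}.$$
By (1), the norms of these two kinds of pieces decay geometrically in $|k|$.

In the third case,
$$h'_{\nu,j+k}\lesssim2^{k\alpha}\sum_{|I_\lambda|=2^{-j}}h_{\nu,\lambda}\chi_{F_\lambda},$$
where $F_\lambda$ is the union of the intervals $I$ to which $\lambda$ contributes. We have $F_\lambda\subset cI_\lambda$ and $|F_\lambda|\lesssim2^{-k}|I_\lambda|$. In particular, these sets have bounded overlap on each level. We claim that
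$$\Big\|\Big(\sum_{\nu,\lambda}h_{\nu,\lambda}^r\chi_{F_\lambda}\Big)^{1/r}\Big\|_{L_\tau}\lesssim2^{-k/\zeta}[z].\tag{10}$$
By duality, the $\eta$th power of the left side is the supremum of $\sum h_{\nu,\lambda}^\eta\int_{F_\lambda}\varphi_{\nu,\lambda}$ over all nonnegative $(\varphi_{\nu,\lambda})$ in the unit ball of $L_{(\tau/\eta)'}(\ell_{(r/\eta)'})$. With $\xi=(\zeta/\eta)'$, Hölder's inequality gives
$$\int_{F_\lambda}\varphi_{\nu,\lambda}\lesssim2^{-k\eta/\zeta}\int_{I_\lambda}\mathcal M_\xi\varphi_{\nu,\lambda}.$$
Since $\xi<\min((\tau/\eta)',(r/\eta)')$, another application of Hölder's inequality and (1) prove (10). So this piece has norm $\lesssim2^{-k(1/\zeta-\alpha)}$.

Finally, $[\,\cdot\,]^\eta$ is subadditive, and we can sum over all pieces. ∎

We can now describe the approximation spaces.

**Theorem 4.** *Let $d\ge1$ and $1<p<\infty$, let $s\ge0$ be an integer, and put $X=W^s_p(\Omega)$. Consider best $N$ term approximation by the tensor product of an admissible system. Let $\alpha>0$, $0<q\le\infty$, $1/\tau=\alpha+1/p$, and $1/r=\alpha+1/2$.*

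*(a) For $f\in X$, the estimates (3) hold with $\sigma_N(f)_X$ in place of $\sigma_N(a)$ and $\gamma=\gamma(a(f))$, the constant now depending also on $s$ and the basis. Moreover,*
$$\|f\|_{A^\alpha_q(X)}\sim\|\gamma(a(f))\|_{\ell_{\tau,q}}.$$
*For $q=\tau$, the quasi-norm is also given by (5) with $a=a(f)$.*

*(b) Let the system be of order $m$, and let $\alpha<m-s$. A function $f\in L_p(\Omega)$ belongs to $A^\alpha_q(X)$ if and only if $\omega(f)\in\mathbf f^0$ and $\gamma(\omega(f))\in\ell_{\tau,q}$, with equivalent quasi-norms. In particular,*
$$\|f\|^\tau_{A^\alpha_\tau(X)}\sim\sum_{k\in\mathbf Z}2^{k\tau}\int_\Omega\Big(\sum_{R:\ 2^{k-1}<\omega_R(f)\le2^k}\frac{\chi_R(x)}{|R|}\Big)^{\tau/r}dx.$$
*All systems of order $m$ therefore yield the same space $A^\alpha_q(X)$.*

*(c) Let the system be of order $m$, and let $\alpha<\beta<m-s$. Then $\hat F^\beta\subset X$ satisfies the Jackson and Bernstein inequalities of order $\beta$, and*
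$$A^\alpha_q(X)=(X,\hat F^\beta)_{\alpha/\beta,q}.$$

**Proof.** Part (a) follows from Lemma 1 and Theorem 3.

By Lemma 1, a function $f\in L_p(\Omega)$ lies in $A^\alpha_q(X)$ exactly if $a(f)\in\mathbf a^\alpha_q$. By Lemma 6, this is equivalent to $\omega(f)\in\mathbf a^\alpha_q$. Theorem 3, applied to the family of all dyadic rectangles, gives (b).

By Lemmas 1, 5, and 6, the isomorphism $X\to\mathbf f^0$ maps $\hat F^\beta$ isomorphically onto $\mathbf f^\beta$. So (c) follows from Lemmas 4 and 5 and Theorem 1. ∎

**Remark 2.** For $p=2$ we have $r=\tau$ and $\mathbf a^\alpha_\tau=\mathbf f^\alpha=\ell_\tau$. If the basis also satisfies the Besov norm equivalences of [19], then $\ell_\tau$ is the coefficient space of the spaces $\hat B^\alpha_\tau$ (for $s=0$) and $\tilde B^\alpha_\tau$ (for $s=1$) introduced there. In this way one recovers Theorems 5 and 6 of [19].

## 6. Tensor Product Structure of the Approximation Spaces

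For $s=0$, the quasi-norm of $\hat F^\beta$ is multiplicative on simple tensors, since both $\omega_R$ and the $\mathbf f^\beta$-norm factorize. The approximation spaces inherit this property in one case only.

**Theorem 5.** *Let $d\ge2$ and $s=0$, and let the system be admissible. Let $1<p<\infty$, $\alpha>0$, and $0<q\le\infty$. There exist quasi-norms $\|\cdot\|_1,\dots,\|\cdot\|_d$ on the finite univariate wavelet sums with*
$$\|g_1\otimes\cdots\otimes g_d\|_{A^\alpha_q(L_p(\Omega))}\sim\|g_1\|_1\cdots\|g_d\|_d\tag{11}$$
*if and only if $p=2$ and $1/q=\alpha+1/2$.*

**Proof.** If $p=2$ and $q=\tau$, the left side is equivalent to the $\ell_\tau$-norm of the coefficients, which is multiplicative.

Conversely, assume (11). Fix a univariate basis function $\psi$, and let $\phi$ be the tensor product of $d-2$ copies of $\psi$ (omitted if $d=2$). Then, in the quasi-norm of $A^\alpha_q(L_p)$,
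$$\|g\otimes g\otimes\phi\|\sim\|g\otimes\psi\otimes\phi\|\,\|\psi\otimes g\otimes\phi\|,\tag{12}$$
uniformly in $g$.

Choose $j_0$ such that all dyadic intervals of length $\le2^{-j_0}$ occur among the $I_\lambda$. For $u>0$ and $n\ge1$, let $b=b^{u,n}$ be a finite sequence which takes the value $2^{-j/u}$ exactly $2^j$ times, for $j_0\le j<j_0+n$. We show that
$$\|b\otimes b\|_{\ell_{u,q}}\sim\|b\|^2_{\ell_{u,q}}\qquad\text{for }u=\tau\text{ and for }u=r,\tag{13}$$
uniformly in $n$.

For $u=\tau$, take $g=\sum_ib_i|I_{\lambda_i}|^{1/2-1/p}\psi_{\lambda_i}$ with pairwise disjoint intervals $I_{\lambda_i}$. Each of the three functions in (12) then involves disjoint rectangles only. By Remark 1, the renormalized sequences are fixed multiples of $b\otimes b$, $b$, and $b$. Theorem 4(a) gives (13).

For $u=r$, choose one index $\lambda(I)$ for each interval $I$ of length $\le2^{-j_0}$, and take
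$$g=\sum_{j_0\le j<j_0+n}2^{-j/r}\sum_{|I|=2^{-j}}\psi_{\lambda(I)}.$$
Let $a$ be the coefficient sequence of one of the functions in (12). Its support is a union of layers. On each layer $a$ is constant, and the rectangles have equal size and tile a rectangle $R_0$ that is independent of the layer and of $n$. Hence, for $x\in R_0$,
$$T(x,y)^2=|R_0|^{-1}\sum_{|a_\lambda|\le y}|a_\lambda|^2 .$$
Consequently $\gamma(a)$ does not change if every $R_\lambda$ is replaced by $R_0$. For this new family, the $\mathbf f^0$-norm is a fixed multiple of the $\ell_2$-norm. Applying (4) to both families, and then Theorem 2, we get
$$\|a\|_{\mathbf a^\alpha_q}\sim\|a\|_{A^\alpha_q(\ell_2)}\sim\|a\|_{\ell_{r,q}}.$$
The three sequences $a$ are $b\otimes b$, $b$, and $b$, so (13) follows again.

It remains to evaluate (13). A sequence taking the values $2^{-k/u}$ with multiplicities $n_k$ has $\ell_{u,q}$-norm equivalent to $\|((2^{-k}n_k)^{1/u})_k\|_{\ell_q}$. Thus $\|b\|_{\ell_{u,q}}\sim n^{1/q}$. For $b\otimes b$, the nonzero numbers $2^{-k}n_k$ are $1,2,\dots,n,\dots,2,1$. Hence
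$$\|b\otimes b\|_{\ell_{u,q}}\sim n^{1/u+1/q}.$$
So (13) forces $q=u$. We conclude that $q=\tau=r$, and this implies $p=2$. ∎

**Remark 3.** The usual coefficient norms of the Besov and Triebel–Lizorkin spaces of dominating mixed smoothness are multiplicative on simple tensors. By Theorem 5, none of them describes $A^\alpha_q(L_p)$ when $d\ge2$ and $p\ne2$.

For these $d$ and $p$, the space $\hat F^\alpha$ in the Jackson and Bernstein inequalities cannot be replaced by a Besov space $Y$ of this scale either. The two inequalities together force $\|a\|_Y\sim N^\alpha\|a\|_{\mathbf f^0}$ for all $N$ term sequences with $\sigma_{\lfloor cN\rfloor}(a)\sim\|a\|_{\mathbf f^0}$, where $c>0$ is fixed. By (3), this applies whenever $\gamma$ is constant on the support. Single coefficients and full levels show that $Y$ has smoothness $\alpha$ and integrability $\tau$. Disjoint rectangles of distinct shapes show that its fine index is $\tau$. The last example in Remark 1, restricted to rectangles with sides $\le2^{-j_0}$, shows that its fine index is $r$. But $\tau\ne r$.

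**Remark 4.** Our proofs use the unconditionality expressed by (2). They give no characterization in $L_1$ or $L_\infty$, and the constants are not claimed to be uniform in $d$.
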